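# Optimal Stability of Graph Convolutional Neural Networks to Correlated Link Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph convolutional neural networks (GCNNs) that run over a physical network lose links at random. For independent losses of probability $q$, Gao, Isufi and Ribeiro bounded the mean square output deviation on $n$ nodes by a term of order $nq$, and left correlated losses open. This paper determines how far the factor $n$ can be reduced when independence is limited. For Laplacian filters in their class, and losses in which any $k$ communication rounds are independent, the worst-case deviation is $\min\{1,n^{1/k}q\}$ up to constants depending on $k$. Their filter bound therefore survives arbitrary correlations and is then tight. Pairwise independence improves $n$ to $\sqrt n$, and no fixed order of independence removes the graph size. The lower bound holds even when any $k$ rounds are distributed exactly as in the independent model. We also show that their quadratic dependence on the depth becomes exponential for every fixed $k$, already on a triangle.

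## 1. Introduction

Graph convolutional neural networks (GCNNs) process network data through exchanges between neighboring nodes, which makes them suitable for sensor networks and robot teams. In these systems the graph available in a given communication round is a random subgraph of the one used for training. A stability bound tells how much the output can change as a result.

Stability was first studied for deterministic perturbations, where the work in [2] identified the role of integral Lipschitz filters. For graphs that change in every round, the authors of [3] analyzed filters under random edge sampling (RES), and [4] allowed link-dependent probabilities and quantization. The work in [5] bounded the variance of GCNNs under RES, and [6] included edge additions. Closest to this paper, Gao, Isufi and Ribeiro [1] introduced generalized integral Lipschitz filters. For such a Laplacian filter with constant $C_L$, they bounded the mean square deviation by
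$$2nC_L^2\,q\,\|x\|^2+O(q^2),\tag{1}$$
where $q$ is the link loss probability. Their bound for a GCNN with $L$ layers carries an additional factor $L^2$. The work in [7] extended this analysis to space-time architectures, while [8, 9] gave probabilistic bounds for a single perturbed graph.

The bounds above for time-varying graphs assume independent losses. Interference, duty cycles and jamming violate this assumption, and [1] names correlated links as an open direction. A natural way to grade the assumption is to require independence of only $k$ rounds at a time. Since (1) concerns a second moment, one might expect $k=2$ to be as good as full independence. On the other hand, the work in [10] showed that $k$-wise independent percolation can differ sharply from independent percolation.

In this paper, we find the exact dependence of the stability bound on $n$ and $q$ for each $k$. To our knowledge, neither upper nor lower bounds were known in this setting. Our contributions are the following.

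(i) *Stability of graph filters (Section 3):* We prove that $k$-wise independent rounds give a deviation of order at most $\min\{1,n^{1/k}q\}$, with no remainder and no dependence on the filter order [Thm. 1]. We construct graphs, filters and losses that attain this order for all $n$ and $q$ [Thm. 2]. In the construction, no $k$ rounds reveal any departure from RES.

(ii) *Stability of GCNNs (Section 4):* We extend the upper bound to GCNNs, with a factor exponential in the depth [Thm. 3]. We show that exponential growth is unavoidable for every fixed $k$ [Thm. 4].

Section 5 concludes the paper. The proofs are in the appendices.

## 2. Correlated Link Losses on Graph Convolutional Neural Networks

Let $\mathcal G$ be an undirected graph with $n$ nodes and positive edge weights. Unless stated otherwise, the shift operator $S$ is its Laplacian. In round $r$ some links are lost, and $S_r$ is the shift operator of the remaining subgraph. A graph filter of order $K$ and its perturbed version are
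$$H=\sum_{j=0}^K h_jS^j,\qquad \tilde H=\sum_{j=0}^K h_jS_j\cdots S_1,$$
where an empty product is the identity. A GCNN with $L$ layers computes the features
$$x_\ell^f=\sigma\Big(\sum_g H_\ell^{fg}x_{\ell-1}^g\Big),\qquad \ell=1,\dots,L.$$
It has one input $x$, one output $\Phi(x)$, and $F$ features in each hidden layer. The pointwise nonlinearity $\sigma$ is $C_\sigma$-Lipschitz with $\sigma(0)=0$. Replacing every filter by its perturbed version gives $\tilde\Phi(x)$. As in [1], the input is fixed before the losses are drawn. Norms are Euclidean for vectors and spectral for matrices.

Under RES, each link is lost in each round with probability $q=1-p$, and all these events are independent. We relax this as follows.

**Definition 1 (Limited independence).** The losses are *$k$-wise independent with rate $q$* if each link is lost in each round with probability at most $q$, and any $k$ of the matrices $S_r$ are mutually independent. They are *$k$-wise RES* if any $k$ rounds have exactly the joint distribution that they have under RES.

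The first notion allows arbitrary dependence within a round, and for $k=1$ it restricts only the individual loss probabilities. We prove the upper bounds under the first notion and the main lower bounds under the second, so that the results are sharp for both.

## 3. Stability of Graph Filters

We first recall the filter class of [1] and bound the deviation along an arbitrary sequence of subgraphs. We then give the matching upper and lower bounds.

### 3.1. Filter Deviation over a Sequence of Subgraphs

The generalized frequency response and the Lipschitz gradient of [1] are
$$h(\boldsymbol\lambda)=\sum_{j=0}^Kh_j\lambda_1\cdots\lambda_j,\qquad [\nabla_Lh(\boldsymbol\lambda,\boldsymbol\mu)]_r=\lambda_1\cdots\lambda_{r-1}\sum_{j=r}^Kh_j\mu_{r+1}\cdots\mu_j .$$

**Definition 2 (Generalized integral Lipschitz filter [1]).** A filter is generalized integral Lipschitz with constant $C_L$ if, for all $\boldsymbol\lambda,\boldsymbol\mu\in\Lambda^K$,
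$$|h(\boldsymbol\lambda)|\le1,\qquad\|\nabla_Lh(\boldsymbol\lambda,\boldsymbol\mu)\|\le C_L,\qquad\|\boldsymbol\lambda\odot\nabla_Lh(\boldsymbol\lambda,\boldsymbol\mu)\|\le C_L,$$
where $\odot$ is the entrywise product.

We take $\Lambda=[0,\rho]$ with $\rho\ge\|S\|$, which contains the spectra of all subgraphs. Replacing $S$ by $S/\rho$ and $h_j$ by $\rho^jh_j$ leaves the outputs unchanged and, by the third inequality, preserves the constant $C_L$. We therefore assume $\|S\|\le1$ and $\Lambda=[0,1]$.

Summation by parts shows that, for $\boldsymbol\mu\in[0,1]^K$ and $r\ge0$,
$$\sum_{j\ge r}h_j\mu_{r+1}\cdots\mu_j\ \text{ is a convex combination of the sums } h_r+\dots+h_m,\ m\ge r.\tag{2}$$
Call a filter *alternating* if its nonzero coefficients are consecutive and alternate between $\pm K^{-1/2}$. By (2), it satisfies Def. 2 with $C_L=1$.

To describe the deviation, put $x_0=x$, $x_r=S_rx_{r-1}$, and
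$$E_r=S-S_r,\qquad G_r=\sum_{j\ge r}h_jS^{j-r},\qquad d_r=x_{r-1}^\top E_rx_{r-1}.$$
The matrix $E_r\succeq0$ is the Laplacian of the lost links, and $d_r$ is the signal energy on those links.

**Lemma 1.** Consider any sequence of subgraphs and a signal with $\|x\|=1$. Then $Hx-\tilde Hx=\sum_{r=1}^KG_rE_rx_{r-1}$. Moreover, for every set of rounds $\mathcal I$ and every $R\le K$,
$$\Big\|\sum_{r\in \mathcal I}G_rE_rx_{r-1}\Big\|^2\le\Big\|\sum_{r\in \mathcal I}G_rE_rG_r\Big\|\sum_{r\in \mathcal I}d_r,\tag{3}$$
$$\sum_{r\le R}d_r\le\min\Big\{1,\ 4\sum_{r\le R}x^\top S^{r-1}E_rS^{r-1}x\Big\}.\tag{4}$$

*Proof.* See Appendix A.

The filter output depends on products of up to $K$ random matrices, whose distribution is not determined by $k$-wise independence. Lemma 1 bounds the deviation through two sums that are linear in the losses. Limited independence does determine the low moments of such sums.

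### 3.2. Correlated Link Losses on Graph Filters

**Theorem 1.** Consider a generalized integral Lipschitz filter with constant $C_L$ on a graph with $n$ nodes. Every sequence of subgraphs satisfies $\|\tilde H-H\|\le C_L$. Under arbitrarily correlated losses with rate $q$,
$$\mathbb E\|\tilde H-H\|^2\le nC_L^2q.\tag{5}$$
Under $k$-wise independent losses with rate $q$, every signal $x$ satisfies
$$\mathbb E\|\tilde Hx-Hx\|^2\le\Delta_k\,C_L^2\|x\|^2,\qquad\Delta_k=\min\{1,\ Ck^2n^{1/k}q\},\tag{6}$$
where $C$ is an absolute constant.

*Proof.* See Appendix B.

Inequality (5) recovers (1) without independence and without a remainder. Since it bounds the operator norm, it also covers inputs that depend on the losses. The next example shows that its factor $n$ is needed even for a fixed input on an unweighted graph.

**Example 1 (A node on a duty cycle).** Take the complete bipartite graph with $d\ge2$ nodes on each side, and divide its Laplacian by $n=2d$. After changing signs on one side, every $S_r$ is entrywise nonnegative and $x=n^{-1/2}\mathbf 1$ satisfies $Sx=x$. The alternating filter with $h_r=(-1)^{r+1}n^{-1/2}$, $1\le r\le n$, has $Hx=0$.

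With probability $\min\{1,nq/2\}$, choose a uniform node $v$ and drop its links in all even rounds. Otherwise drop nothing. These losses have rate $q$. When a node is chosen, all other entries of $x_r$ stay above $(1-1/d)^rn^{-1/2}$. The entry at $v$ is zero in even rounds and at least $e^{-2}/(2\sqrt n)$ in odd rounds. Hence $[\tilde Hx]_v\ge e^{-2}/4$, and
$$\mathbb E\|\tilde Hx-Hx\|^2\ge\tfrac{e^{-4}}{16}\min\{1,nq/2\}.$$

The correlation in Example 1 is visible in two rounds. Our main result shows that correlations invisible in any $k$ rounds attain (6).

**Theorem 2.** For every $k\ge1$ there is $c_k>0$ with the following property. Let $n\ge2$, $0<q<1$ and $0<C_L\le1$. Then there exist a weighted graph with $n$ nodes, a generalized integral Lipschitz filter with constant $C_L$, a unit signal $x$, and $k$-wise RES losses of probability $q$ such that
$$\mathbb E\|\tilde Hx-Hx\|^2\ge c_k\,C_L^2\min\{1,\ n^{1/k}q\}.\tag{7}$$

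*Proof.* See Appendix C.

The construction combines three effects.

1. *One link fails often.* Under $k$-wise RES, a link can fail $N$ times in $1/q$ rounds with probability of order $N^{-k}$. Among $N^k$ links, some link does so with constant probability. This is the source of the exponent $1/k$.
2. *The signal finds that link.* A fixed input has almost no energy near a random link. We therefore encode the address of the link in the earlier losses, in statistics of order higher than $k$. These losses imprint a row of a Hadamard matrix on the signal. The graph then performs a Hadamard transform, which brings a constant share of the energy to that address.
3. *The filter adds up the failures.* Each failure disturbs the signal by about $N^{-1/2}$. An alternating filter, with coefficients of order $\sqrt q$, adds the $N$ disturbances with the same sign.

The squared deviation never exceeds $C_L^2$, so (7) cannot be due to rare events when $n\ge q^{-k}$. This gives the following consequence.

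**Corollary 1.** Consider the setting of Theorem 2 with $n\ge q^{-k}$. Then, however small $q$ is,
$$\Pr\big[\|\tilde Hx-Hx\|^2\ge c_kC_L^2/2\big]\ge c_k/2.$$

For comparison, we record three simpler situations in which the graph size plays no role.

**Proposition 1.** Consider a generalized integral Lipschitz filter with constant $C_L$, a unit signal $x$, and losses with rate $q$. Then $\mathbb E\|\tilde Hx-Hx\|^2$ is at most:

(a) $30\,C_L^2q$ if all rounds are independent;

(b) $4KC_L^2q$ under arbitrary correlations;

(c) $C_L^2q$ under arbitrary correlations, if $S$ is instead the adjacency matrix, $\|S\|\le1$ and $\Lambda=[-1,1]$.

*Proof.* See Appendix D.

By (a), the graph, filter and signal of Corollary 1 have mean square deviation $O(q)$ under RES. Two loss processes that agree on every $k$ rounds can thus produce deviations of order $q$ and of order one. Parts (b) and (c) show that this effect requires a long filter and does not occur for adjacency filters.

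## 4. Stability of Graph Convolutional Neural Networks

In a GCNN, the input of a layer can be correlated with the losses in that layer. Combining the deterministic and the mean square parts of Theorem 1 handles this dependence.

**Theorem 3.** Consider a GCNN whose filters are generalized integral Lipschitz with constant $C_L$. Let the losses within each filter be $k$-wise independent with rate $q$, with arbitrary dependence between filters. Then every signal $x$ satisfies
$$\mathbb E\|\tilde\Phi(x)-\Phi(x)\|^2\le\Delta_k\,\big((1+C_L)^L-1\big)^2\,C_\sigma^{2L}F^{2L-2}\|x\|^2.$$

*Proof.* See Appendix E.

The factor $C_\sigma^{2L}F^{2L-2}$ is the one in [1]. The factor $\Delta_k$ has the optimal order by Theorem 2, applied to one linear layer. The same holds for one ReLU layer: since $u=\sigma(u)-\sigma(-u)$, one of the inputs $\pm x$ retains a quarter of (7). The remaining factor replaces the $L^2C_L^2$ of [1] by an exponential, and the next theorem shows that this is necessary.

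**Theorem 4.** Let $k,L\ge1$, $0<q<1$ and $0<C_L\le1$. Consider the triangle with equal weights. There exist a GCNN with $L$ layers, $F=1$, $\sigma(u)=u$ and generalized integral Lipschitz filters of order two with constant $C_L$, a unit signal $x$, and losses that are $k$-wise RES over all $2L$ rounds, such that
$$\mathbb E\|\tilde\Phi(x)-\Phi(x)\|^2\ge\Big(\frac{p^2q^2}{4L}\Big)^k\big((1+C_L/26)^L-1\big)^2.$$
For arbitrarily correlated losses with rate $q$, the first factor can be replaced by $q$.

*Proof.* See Appendix F.

For fixed $k$, $q$ and $C_L\le1$, and $F=C_\sigma=1$, the worst-case deviation therefore grows as $\exp(\Theta(C_LL))$ when $L\to\infty$. The same lower bound holds for the relative deviation with $\sigma=\tanh$, in the limit of small inputs.

**Remark 1.** The proof of [1, Thm. 2] deduces $\|\tilde H\|\le1$ from $|h(\boldsymbol\lambda)|\le1$. Appendix F shows that this implication fails for Laplacians with $\Lambda=[0,\rho]$. This does not refute the statement of that theorem, which is a first-order bound under full independence.

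## 5. Conclusions

We determined the stability of generalized integral Lipschitz Laplacian filters under limited independence. The factor $n$ of [1] can be lowered to $n^{1/k}$ when any $k$ rounds are independent, and no further. In a GCNN, correlations also make the dependence on the depth exponential. Checking the RES model on any fixed number of rounds at a time therefore cannot certify stability uniformly in the graph size or the depth.

Three refinements remain open. Our constants $c_k$ decay rapidly, and we did not optimize them. The graphs in Theorem 2 are weighted, and we have not determined the exponent for unweighted graphs when $k\ge2$. Finally, we showed that the size and depth factors of Theorem 3 are each necessary, but not that one GCNN attains their product.

## Appendix A. Proof of Lemma 1

Telescoping gives $S^jx-x_j=\sum_{r\le j}S^{j-r}E_rx_{r-1}$. Multiplying by $h_j$ and summing proves the identity. For a unit vector $y$, the Cauchy–Schwarz inequality gives
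$$\Big(\sum_{r\in \mathcal I}\langle E_r^{1/2}G_ry,\ E_r^{1/2}x_{r-1}\rangle\Big)^2\le\Big(\sum_{r\in \mathcal I}y^\top G_rE_rG_ry\Big)\sum_{r\in \mathcal I}d_r,$$
which proves (3).

The first bound in (4) is the energy argument familiar from products of projections [11]. Since $E_r\preceq I-S_r\preceq I-S_r^2$, we have $d_r\le\|x_{r-1}\|^2-\|x_r\|^2$. Hence $\sum_rd_r\le1$.

For the second bound, let $y_r=S^rx$ and $w_r=x_r-y_r$. Then $w_0=0$ and $w_r=S_rw_{r-1}-E_ry_{r-1}$. The block row $[S_r^{1/2}\ \ E_r^{1/2}]$ has squared norm $\|S\|\le1$, so
$$\|w_r\|^2\le w_{r-1}^\top S_rw_{r-1}+y_{r-1}^\top E_ry_{r-1}\le\|w_{r-1}\|^2-w_{r-1}^\top E_rw_{r-1}+y_{r-1}^\top E_ry_{r-1}.$$
Summing yields $\sum_{r\le R}w_{r-1}^\top E_rw_{r-1}\le\sum_{r\le R}y_{r-1}^\top E_ry_{r-1}$. The claim follows from $d_r\le2w_{r-1}^\top E_rw_{r-1}+2y_{r-1}^\top E_ry_{r-1}$. ∎

## Appendix B. Proof of Theorem 1

We need two auxiliary lemmas.

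**Lemma 2.** For a generalized integral Lipschitz filter, $\sum_rG_r^2\preceq C_L^2I$. There is also a nonincreasing sequence $\gamma_r\ge\|G_r\|$ with $\Gamma:=\sum_r\gamma_r^2\le20C_L^2$.

*Proof.* On an eigenvector of $S$ with eigenvalue $\mu$, the matrix $G_r$ acts as $[\nabla_Lh(\mathbf 1,\mu\mathbf 1)]_r$. This proves the first claim.

For $0\le j\le K$, let $t_j=\sum_{i>j}h_i$ and $t_j^*=\max_{i\ge j}|t_i|$. The gradient at $(\mathbf 1,\mathbf 1)$ gives $\sum_jt_j^2\le C_L^2$. Call $m\ge1$ a record if $|t_m|=t_m^*$, and let $m(r)$ be the first record with $m(r)\ge r$. Then $|t_{m(r)}|=t_r^*$.

Set $\mu_{m+1}=0$ for every record $m<K$, and set the other entries of $\boldsymbol\mu$ to one. The $r$th entry of $\nabla_Lh(\mathbf 1,\boldsymbol\mu)$ is $t_{r-1}-t_{m(r)}$. The triangle inequality gives $\sum_{r\ge1}(t_r^*)^2\le4C_L^2$, and thus $\sum_{r\ge0}(t_r^*)^2\le5C_L^2$. By (2), we can take $\gamma_r=2t_{r-1}^*$. ∎

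**Lemma 3.** Let $X_r$ be $k$-wise independent $n\times n$ matrices with $0\preceq X_r\preceq bI$. Let $Z=\sum_rX_r$ satisfy $\mathbb EZ\preceq\omega bI$ with $\omega\le1$. Then $\mathbb E\|Z\|^k\le\omega(\kappa b)^k$, where $\kappa=(5\,k!\,n)^{1/k}$.

*Proof.* Scale so that $b=1$. Each term of $\operatorname{tr}Z^k$ involves at most $k$ of the matrices. As in the scalar argument of [12], we may therefore compute $\mathbb E\operatorname{tr}Z^k$ under full independence. For independent $0\preceq X_r\preceq I$, the matrix Chernoff estimate [13, Lemmas 3.4 and 5.8] states that $\mathbb E\operatorname{tr}e^Z\le\operatorname{tr}\exp((e-1)\mathbb EZ)$. Using $z^k\le k!(e^z-1)$ for $z\ge0$, we get
$$\mathbb E\operatorname{tr}Z^k\le k!\,n\,(e^{(e-1)\omega}-1)\le5\,k!\,n\,\omega.$$
Finally, $\|Z\|^k\le\operatorname{tr}Z^k$. ∎

**Arbitrary correlations.** Lemma 1 holds for all unit signals, so $\|\tilde H-H\|^2\le\|Z\|$ with $Z=\sum_rG_rE_rG_r$. Since $E_r\preceq I$ and $\mathbb EE_r\preceq qS\preceq qI$, Lemma 2 gives $\|Z\|\le C_L^2$ and $\mathbb E\operatorname{tr}Z\le nqC_L^2$. This proves the deterministic bound, (5), and (6) for $k=1$.

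Now let $k\ge2$ and $\|x\|=1$, and put $\gamma_r=0$ for $r>K$. Choose $J\ge0$ with $1/2<q2^J\le1$. Split the sum in Lemma 1 into the parts $v_j$ with $2^j\le r<2^{j+1}$, for $0\le j<J$, and the part $v_\infty$ with $r\ge2^J$.

**Late rounds.** For $r\ge2^J$, monotonicity gives $\gamma_r^2\le\Gamma/r\le2q\Gamma$. Lemma 3 applies to $X_r=G_rE_rG_r$ with $b=2q\Gamma$ and $\omega=1$. Together with (3) and (4), it gives
$$\mathbb E\|v_\infty\|^2\le2\kappa q\Gamma.\tag{8}$$

**Early rounds.** Let $b_j=\gamma_{2^j}^2$ and $\omega_j=q2^j$. Blocks with $b_j=0$ contribute nothing. With sums taken over block $j$, set
$$Y=\frac{\|\sum_r G_rE_rG_r\|}{\kappa b_j},\qquad D=\sum_r d_r,\qquad W=\max\{Y^k,D\}.$$
Lemma 3 gives $\mathbb EY^k\le\omega_j$. By (4), $D\le1$ and $\mathbb ED\le8\omega_j$. Thus $\mathbb EW\le9\omega_j$.

If $W\le1$, then $YD\le W^{1+1/k}$. If $W>1$, then $YD\le W^{1/k}$. In both cases $(YD)^{s/2}\le W$ for $2k/(k+1)\le s\le2k$. For these $s$, (3) gives
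$$\mathbb E\|v_j\|^s\le9\omega_j(\kappa b_j)^{s/2}.$$
The conjugate exponents $2k/(k+1)$ and $2k/(k-1)$ both lie in this range. For $i\le j$, Hölder's inequality with the first exponent on $v_i$ yields
$$\mathbb E\big[\|v_i\|\|v_j\|\big]\le9\kappa\sqrt{b_i\omega_i}\sqrt{b_j\omega_j}\;2^{-(j-i)/(2k)}.$$
We have $\sum_{m\in\mathbb Z}2^{-|m|/(2k)}\le7k$, and monotonicity gives $\sum_jb_j\omega_j\le2q\Gamma$. Therefore
$$\mathbb E\Big\|\sum_{j<J}v_j\Big\|^2\le126\,k\kappa q\Gamma.\tag{9}$$
Combining (8) and (9) with $\kappa\le5kn^{1/k}$ and $\Gamma\le20C_L^2$ proves (6). ∎

## Appendix C. Proof of Theorem 2

Scaling the filter reduces the claim to $C_L=1$. Define the following constants, which depend only on $k$:
$$\beta=\tfrac14(2k+2)^{-k-1},\qquad\tau=\frac{\beta}{(k+1)^k},\qquad\theta=\frac{\tau}{k+1},\qquad\delta=\frac{\theta}{1000}.$$
We first construct the loss patterns of single links by moment matching, a standard tool for limited independence (see [10]).

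**Lemma 4.** Let $q\le1/2$, $R=\lfloor1/q\rfloor$, and let $N$ be an integer with $k<N\le R$. There are laws $\mathsf P_*,\mathsf P_+,\mathsf P_-$ on $\{0,1\}^R$, under each of which any $k$ bits are independent Bernoulli$(q)$, such that
$$\mathsf P_*[\text{exactly }N\text{ ones}]\ge\beta N^{-k},\qquad\mathsf P_\pm[\text{no ones}]=p^R\pm\tau.$$

*Proof.* We have $qR\ge1/2$ and $p^R\ge1/4$. Using $\binom Rj\ge(R/j)^j$, the law $\mathrm{Bin}(R,q)$ gives mass at least $\beta$ to each of $0,\dots,k+1$.

Let $l_0,\dots,l_k$ be the Lagrange polynomials for the points $0,\dots,k$. For an integer $t>k$, let $\nu_t$ be the signed measure with mass $1$ at $t$ and mass $-l_j(t)$ at each $j\le k$. It annihilates polynomials of degree at most $k$, and $|l_j(t)|\le t^k$. Also $\nu_{k+1}(\{0\})=(-1)^{k+1}$. Hence
$$\mathrm{Bin}(R,q)+\beta N^{-k}\nu_N\qquad\text{and}\qquad\mathrm{Bin}(R,q)\pm(-1)^{k+1}\tau\nu_{k+1}$$
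are probability laws with the same first $k$ moments as the binomial.

Draw a count $X$ from one of these laws and place $X$ ones uniformly at random. Any $j\le k$ given bits all equal one with probability $\mathbb E\binom Xj/\binom Rj=q^j$. This proves the independence. ∎

**Choice of size.** Let $N_*=\min\{1/q,\ (n/(2k+4))^{1/k}\}$, so that $\min\{1,n^{1/k}q\}\le(2k+4)qN_*$. Unused nodes will be left isolated.

If $N_*<32\delta^{-3}$, a deviation of $q$ suffices. It is attained under RES by one link of weight $1/2$, the filter $H=S$, and the top eigenvector.

Otherwise, let $N$ be the largest power of two not exceeding $N_*$, and let $R=\lfloor1/q\rfloor$. Then $16\delta^{-3}\le N\le R$. We construct a deviation of order $qN$ on $2(k+2)N^k\le n$ nodes.

**A signed matrix.** Let $W$ be the orthogonal Sylvester–Hadamard matrix of size $N$. Let $U_j$ act as $W$ on the $j$th factor of $(\mathbb R^N)^{\otimes k}$, and put $U=U_k\cdots U_1$. The entries of $U$ are $\pm N^{-k/2}$, and its first row is positive. We use $U$ to turn a sign pattern into an address, as in the Bernstein–Vazirani algorithm [14].

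Consider vectors with $k+2$ blocks $(x^0,\dots,x^k,z)$, each in $\mathbb R^{N^k}$. Define $\varphi\in(0,\pi/4)$ by $\sin^2\varphi=\delta/N$, and rotate the last two blocks:
$$u=\cos\varphi\;x^k+\sin\varphi\;z,\qquad\zeta=\cos\varphi\;z-\sin\varphi\;x^k.$$
Let $A=A_0+A_1$, where $A_0$ and $A_1$ are the symmetric matrices of the quadratic forms
$$\tfrac14\|\zeta\|^2\qquad\text{and}\qquad\delta q\Big(\sum_{j=1}^{k-1}\|x^j-U_jx^{j-1}\|^2+\|u-U_kx^{k-1}\|^2\Big).$$
Put $y^j=U_k\cdots U_{j+1}x^j$ for $j<k$, and $y^k=u$. In the orthonormal coordinates $(y^0,\dots,y^k,\zeta)$, the second form is $\delta q\sum_{j=1}^k\|y^j-y^{j-1}\|^2$. Thus $A_1$ vanishes on the $\zeta$ coordinates and acts on the others as copies of $\delta q$ times the Laplacian of a path with $k+1$ nodes. In particular, $\|A_1\|\le4\delta q$, and its nonzero eigenvalues are at least $4\delta q/(k+1)^2$.

In the original coordinates, $A_1=\delta qB^\top B$, where the matrix of differences $B$ has absolute row and column sums at most $2\sqrt N$. So $A_1$ has absolute row sums at most $4\delta qN\le4\delta$. Those of $A_0$ are at most $(1+\sin\varphi)/4$. The numbers $g_i=1-\sum_j|A_{ij}|$ therefore lie in $[1/2,1]$, and
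$$g_i\ge1-4\delta\ \text{ on block }x^0,\qquad g_i\le3/4\ \text{ on block }z.\tag{10}$$
For the last bound, the diagonal entry of a $z$ row and the modulus of its entry in block $x^k$ already sum to $\frac14+(\frac14-\delta q)\sin\varphi\,(\cos\varphi-\sin\varphi)\ge\frac14$.

**The graph.** We remove the signs with Gremban's double cover [15]. Each coordinate $i$ gives two nodes $i^+,i^-$, joined by a link of weight $g_i/2$ that we call *rung* $i$. For $i\ne j$, add links of weight $|A_{ij}|$ as follows:

- the links $i^+j^+$ and $i^-j^-$ if $A_{ij}>0$;
- the links $i^+j^-$ and $i^-j^+$ if $A_{ij}<0$.

Identify a vector $v$ with the signal $(v,-v)/\sqrt2$. On these signals, the Laplacian $S$ acts as $I-A$, and the Laplacian of rung $i$ acts as $g_ie_ie_i^\top$. On signals $(v,v)$, the matrix $S$ acts as a Laplacian with degrees at most $1/2$. Hence $\|S\|\le1$.

**The signal and the filter.** The input $x$ equals $N^{-k/2}\mathbf 1$ on block $x^0$ and zero elsewhere. Let $M$ be the least integer such that $R+M$ is even and
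$$M\ge\frac{(k+1)^2\ln(1/\delta)}{4\delta q}.$$
The rounds form three phases of lengths $R$, $M$ and $2R$. Put $K_0=R+M$, $K=K_0+2R$ and $P=p^M$. Both $qK$ and $1/P\le4^{qM}$ are bounded in terms of $k$. We use the alternating filter with $h_r=(-1)^rK^{-1/2}$ for $K_0<r\le K$ and $h_r=0$ otherwise.

**The losses.** Let $\eta_{ir}=1$ if rung $i$ is lost in round $r$, and $\eta_{ir}=0$ otherwise.

1. For each rung of block $z$, independently draw its losses in the $R$ even rounds of phase three from $\mathsf P_*$. Let $\mathcal F$ denote these data. Let $a\in\{1,\dots,N^k\}$ index the first rung with exactly $N$ such losses, with $a=1$ if there is none.
2. Given $\mathcal F$, independently for each rung $i$ of block $x^0$, draw its losses in phase one from $\mathsf P_+$ if $U_{ai}>0$ and from $\mathsf P_-$ otherwise.
3. Draw all remaining loss indicators independently as Bernoulli$(q)$.

Fix any $k$ rounds. Given $\mathcal F$, the indicators from items 2 and 3 in these rounds are independent Bernoulli$(q)$, whatever the value of $\mathcal F$. The indicators from item 1 in these rounds are also independent Bernoulli$(q)$. The losses are therefore $k$-wise RES.

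The event $\Omega$ that some rung has exactly $N$ losses in item 1 has probability at least $1-(1-\beta N^{-k})^{N^k}\ge1-e^{-\beta}$. We fix $\mathcal F$ in $\Omega$ and follow the conditional mean $m_r=\mathbb E[x_r\mid\mathcal F]$.

Given items 1 and 2, the rounds are independent. Averaging over item 3 thus replaces each $S_r$ by its conditional mean. This is a contraction that preserves the signals $(v,-v)/\sqrt2$, on which it acts as
$$\bar S_r=p(I-A)-\sum_i(\eta_{ir}-q)g_ie_ie_i^\top.\tag{11}$$
The sum runs over the rungs drawn in item 1 or 2 for round $r$. Since $\bar S_r$ preserves the subspace $\zeta=0$ in the first two phases, $m_r$ lies in that subspace for $r\le K_0$.

**Phase one.** Deleting $A_1$ from (11) changes each factor by at most $4\delta q$. The resulting matrices preserve block $x^0$ and are diagonal there. Their $i$th entry is $1-q(1-g_i)$ if $\eta_{ir}=0$ and $p(1-g_i)$ if $\eta_{ir}=1$. By telescoping, the deletion changes the state after $R$ rounds by at most $4\delta$.

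By (10), the product of the $i$th entries is within $4\delta$ of the indicator that rung $i$ is never lost in this phase. Averaging over item 2 and using Lemma 4, we obtain $\|m_R-m^*\|\le8\delta$. Here $m^*$ is supported on block $x^0$, where it equals
$$p^R\,U^\top e_1+\tau\,U^\top e_a.$$
Its entries are probabilities times $N^{-k/2}$, so $\|m^*\|\le1$. Its coordinate $y^0_a=[Um^*]_a$ is at least $\tau$.

**Phase two.** Here $m_{K_0}=P(I-A)^Mm_R$, so $\|m_{K_0}\|\le P$. On the subspace $\zeta=0$, our choice of $M$ puts $(I-A)^M$ within $\delta$ of the projection that replaces $y^0,\dots,y^k$ by their average. Hence the $a$th entry of $u$ in $m_{K_0}/P$ is at least $\theta-9\delta$.

**Phase three.** From now on, let the scalars $u_r,\zeta_r,z_r$ be the $a$th entries of $u,\zeta,z$ in $m_r/P$. They have modulus at most one, and
$$u_{K_0}\ge\theta-9\delta,\qquad\zeta_{K_0}=0,\qquad z_r=\sin\varphi\;u_r+\cos\varphi\;\zeta_r.$$
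For the $a$th rung of block $z$, put $\xi_r=g_a(\eta_{ar}-q)$ in even rounds and $\xi_r=0$ in odd rounds. Then $\sum_r|\xi_r|\le N+qR\le2N$. By (11),
$$u_r=p(u_{r-1}+\epsilon_r)-\xi_r\sin\varphi\;z_{r-1},\tag{12}$$
$$\zeta_r=\tfrac{3p}4\zeta_{r-1}-\xi_r\cos\varphi\;z_{r-1},\tag{13}$$
where $\epsilon_r$ is the contribution of $A_1$ and $|\epsilon_r|\le4\delta q\le2\delta$. Combining the two equations gives
$$z_r=\big(\tfrac{3p}4-\xi_r\big)z_{r-1}+p\sin\varphi\,\big(\tfrac14u_{r-1}+\epsilon_r\big).\tag{14}$$

The first coefficient in (14) is $3p/4$, $3p/4+qg_a$ or $p(3/4-g_a)$. By (10), it lies in $[0,3/4]$. Induction then gives $|z_r|\le2\sin\varphi$. Substituting this in (12) and using $p^{2R}\ge1/16$, we find
$$u_r\ge\frac{\theta-9\delta}{16}-8\delta-4N\sin^2\varphi=\frac{\theta-9\delta}{16}-12\delta\ge\frac\theta{25}.$$
A second induction in (14) gives $z_r\ge\theta\sin\varphi/250=4\delta\sin\varphi$ for all $r\ge K_0$. The rung is lost in exactly $N$ of the $R$ even rounds, so
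$$\sum_{r>K_0}\xi_rz_{r-1}\ge g_a\sin\varphi\,(4\delta N-2)\ge\delta^{3/2}\sqrt N.$$

**The output.** Let $T=\sum_{r>K_0}(-1)^r\zeta_r$. Multiply (13) by $(-1)^r$ and sum. Since $K$ is even, $\zeta_{K_0}=0$, and $\xi_r$ vanishes for odd $r$, we get
$$\big(1+\tfrac{3p}4\big)T=\tfrac{3p}4\zeta_K-\cos\varphi\sum_{r>K_0}\xi_rz_{r-1}.$$
Using $\cos\varphi\ge1/2$ and $N\ge16\delta^{-3}$, this gives $|T|\ge\delta^{3/2}\sqrt N/8$.

The $a$th entry of $\zeta$ in $\mathbb E[\tilde Hx\mid\mathcal F]$ is $PT/\sqrt K$. In $Hx$ it is zero, because $A$ preserves the subspace $\zeta=0$. By Jensen's inequality,
$$\mathbb E\|\tilde Hx-Hx\|^2\ge(1-e^{-\beta})\,\frac{P^2\delta^3}{64\,qK}\;qN.$$
The coefficient of $qN$ is bounded below in terms of $k$, and $N\ge N_*/2$. This proves (7). ∎

## Appendix D. Proof of Proposition 1

(a) Let $\bar E_r=\mathbb EE_r$. The terms $G_r(E_r-\bar E_r)x_{r-1}$ are martingale differences with second moments at most $\gamma_r^2\,\mathbb Ed_r\le q\gamma_r^2$. Their sum has second moment at most $20qC_L^2$. The argument for (3) gives
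$$\Big\|\sum_rG_r\bar E_rx_{r-1}\Big\|^2\le qC_L^2\sum_rx_{r-1}^\top\bar E_rx_{r-1}.$$
By independence, the last sum has expectation $\sum_r\mathbb Ed_r\le1$. The claim follows from $(\sqrt{20}+1)^2<30$.

(b) In (3), the matrix norm is at most $C_L^2$. By (4), $\mathbb E\sum_rd_r\le4Kq$.

(c) Write $h_j=s_j|h_j|$ with $s_j=\pm1$. The gradient at $\boldsymbol\lambda=\mathbf 1$ and $\mu_j=s_{j-1}s_j$ gives $\sum_{r\ge1}(\sum_{j\ge r}|h_j|)^2\le C_L^2$.

Let $B_j=S^j-S_j\cdots S_1$. Entrywise, $0\le B_j\le S^j$, and a union bound along each walk gives $\mathbb EB_j\le jqS^j$. With $|x|$ the entrywise modulus, it follows that $\mathbb E\langle B_i|x|,B_j|x|\rangle\le q\min\{i,j\}$. Therefore
$$\mathbb E\|\tilde Hx-Hx\|^2\le q\sum_{i,j}|h_i||h_j|\min\{i,j\}=q\sum_{r\ge1}\Big(\sum_{j\ge r}|h_j|\Big)^2\le qC_L^2.\qquad∎$$

## Appendix E. Proof of Theorem 3

Let $a_\ell=\max_f\|x_\ell^f\|$ and $e_\ell=\max_f(\mathbb E\|\tilde x_\ell^f-x_\ell^f\|^2)^{1/2}$. Put $F_0=1$ and $F_\ell=F$ for $1\le\ell<L$. Every filter satisfies $\|H\|\le1$ and, by Theorem 1, $\|\tilde H\|\le1+C_L$.

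For a nominal feature $y$ and its perturbed version $\tilde y$, write $\tilde H\tilde y-Hy=\tilde H(\tilde y-y)+(\tilde H-H)y$. Since $y$ is deterministic, (6) applies to the second term. Thus
$$a_\ell\le C_\sigma F_{\ell-1}a_{\ell-1},\qquad e_\ell\le C_\sigma F_{\ell-1}\big((1+C_L)e_{\ell-1}+C_L\sqrt{\Delta_k}\,a_{\ell-1}\big).$$
Starting from $e_0=0$ and $a_0=\|x\|$, we obtain
$$e_L\le C_\sigma^LF^{L-1}\sqrt{\Delta_k}\,\big((1+C_L)^L-1\big)\|x\|.\qquad∎$$

## Appendix F. Proof of Theorem 4

**An expanding loss pattern.** Give each link of the triangle weight $1/3$, and work in the invariant plane $\mathbf 1^\perp$, where $S=I$. A link $e$ has Laplacian $\frac23b_eb_e^\top$ for a unit vector $b_e$. Fix two links $e,f$ and choose signs so that $b_e^\top b_f=1/2$.

Every layer uses the filter $h(\boldsymbol\lambda)=1-t\lambda_1+t\lambda_1\lambda_2$ with $t=C_L/\sqrt2$. Its response lies in $[1-t,1]$ and its Lipschitz gradient is $t(\mu_2-1,\lambda_1)$, so Def. 2 holds. The nominal GCNN is the identity on the plane.

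Suppose that only $f$ survives in the first round of a layer and only $e$ is lost in the second. The layer then applies
$$Q=I-t(I-S_2)S_1=I-\tfrac{4t}9\,b_eb_e^\top b_fb_f^\top.$$
The unit vector $y=b_e-b_f$ gives $y^\top Qy=1+t/18$. Hence $\|Q\|\ge1+C_L/26$.

Exchanging $e$ and $f$ gives $Q^\top$. Alternate the two patterns across layers, and let $x$ be a top right singular vector of $Q$. The output has norm $\|Q\|^L$, so its deviation is at least $(1+C_L/26)^L-1$. Using this pattern with probability $q$, and no losses otherwise, proves the last assertion of the theorem.

**Planting the pattern.** Each of the $2L$ prescribed subgraphs has RES probability at least $p^2q^2$. Choose a prime $P$ between $2L/(pq)^2$ and $4L/(pq)^2$. Following [16], let $\psi$ be a uniformly random polynomial of degree less than $k$ over $\mathbb F_P$, with values read in $\{0,\dots,P-1\}$. Let $W_1,\dots,W_{2L}$ be uniform on $[0,1)$, independent of each other and of $\psi$. The variables $V_r=(\psi(r)+W_r)/P$ are then $k$-wise independent and uniform on $[0,1)$.

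For each round $r$, partition $[0,1)$ into eight intervals whose lengths are the RES probabilities of the subgraphs, placing the prescribed subgraph first. Select the subgraph whose interval contains $V_r$. These losses are $k$-wise RES.

With probability $P^{-k}\ge(p^2q^2/4L)^k$, all coefficients of $\psi$ vanish. In that case $V_r<1/P\le p^2q^2$ for every $r$, and the whole pattern occurs. ∎
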